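# Neural Collapse without Unconstrained Features: Landscape and Dynamics of Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landscape explanations of *Neural Collapse* treat the last-layer features as free variables, on the grounds that networks are overparameterized. We show that deep normalized residual networks need neither free features nor overparameterization. We consider smooth ResNets and Transformers of fixed width, with cross-entropy loss, weight decay, scaled residual branches and well-spread inner weights. At sufficient depth, every approximate critical point of bounded objective that classifies with a margin is either close to a collapsed Simplex Equiangular Tight Frame (ETF) or has a direction of strictly negative curvature. The required depth does not depend on the data distribution or on the number of samples. If the blocks can also read the input and the classes are separated, the margin hypothesis can be dropped. Finally, on every balanced finite dataset with distinct inputs, gradient flow with ordinary weight decay on all weights drives a suitably initialized narrow ResNet to full Neural Collapse, with a finite-depth error that is polynomially small in the depth.

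## 1 Introduction

***Neural Collapse.*** Papyan, Han and Donoho [1] found that a classifier trained past zero training error develops a rigid geometry in its last layer:

- **(i)** the features of each class concentrate at one point;
- **(ii)** these $K$ points form a Simplex ETF;
- **(iii)** the classifier vectors align with them;
- **(iv)** as a result, the network predicts the nearest class mean.

***The Limits of the Unconstrained Feature Model.*** The standard explanation replaces the features by free variables [3, 4, 5]. In that model, Zhu et al. [2] proved that every critical point of the regularized cross-entropy is either collapsed or a strict saddle, which explains why different optimizers find the same geometry.

They also identified what the model leaves out. It presupposes that the discarded layers are easy to optimize, and residual layers, being close to the identity, seem to work against collapse. Expressivity does not settle the matter, since a network that *can* represent collapsed features may still stop elsewhere. The question is whether the benign landscape, and the convergence to collapse, hold in the network itself.

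**Contributions of This Work.** We answer this question for deep normalized residual networks.

- ***Benign landscape in the terminal phase.*** Critical points with a margin are nearly collapsed or strict saddles (Theorem 3.1). Width $d\ge \max\{2,K-1\}$ and one neuron per block suffice. The same network works for every sample size, including a population.
- ***Benign global landscape.*** With input injection, the dichotomy holds for every distribution with separated classes, with no hypothesis on the network's accuracy (Theorem 3.2).
- ***End-to-end convergence.*** Gradient flow on all weights of a plain ResNet reaches approximate collapse, in the sense of (i)–(iii), on every balanced finite dataset with distinct inputs (Theorem 3.3). No noise, wide layer or linear head is used.

| | Network | Points covered | Role of the sample size $N$ |
|---|---|---|---|
| [2, 6] | free features | all critical points | one variable per sample |
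| [8] | MLP with linear head | gradient descent for (i); extra hypotheses for (ii)–(iii) | width at least $N$ |
| [11] | ResNet, Transformer | global minimizers | separate blocks for each sample |
| Theorems 3.1, 3.2 | ResNet, Transformer | approximate critical points | none |
| Theorem 3.3 | ResNet | gradient flow, (i)–(iii) | width independent of $N$ |

**Relationship to the Prior Arts.** For free features, the landscape under normalization is studied in [6] and the cross-entropy dynamics in [7]. For actual networks, Jacot et al. [8] prove variability collapse under the squared loss for wide networks ending in at least two linear layers. Wu and Mondelli [9] treat three-layer mean-field networks, and Min et al. [10] treat shallow networks on orthogonally separable data.

The closest result is that of Súkeník, Lampert and Mondelli [11]: *global* minimizers of deep regularized ResNets and Transformers approach collapse. Their theorem covers ReLU, which ours do not, but it does not address other critical points or training.

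Several of our ingredients have precedents.

- Owhadi [12] showed that minimizers of regularized ResNets nearly conserve a Hamiltonian across layers; see also [13]. We need a version for approximate critical points, with different features in each layer, that is uniform in the data.
- That many random blocks act like one wide block appears in [14].
- Comparing a network with a post-processing of its own features appears in [15, 16].
- The final negative-curvature direction is that of [2], and the first phase of Theorem 3.3 is a lazy-training argument [17].

**Notations and Organization.** Norms of vectors, matrices and tuples of matrices are Euclidean. The rows of $W$ are $w^k$, and $\mathbf e_k$ is a standard basis vector. Section 2 gives the setup, Section 3 the results, and Section 4 the remaining questions. All proofs are in the appendices.

## 2 The Problem Setup

### 2.1 Deep Normalized Residual Networks

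Let $\mathcal M$ be the set of $d\times q$ matrices with unit columns, where $d\ge2$, and let $\mathcal N$ normalize columns. A sample is a triple $(Z_0,x,y)$. The input $x$ lies in a fixed closed ball $\mathcal X$, the state $Z_0\in\mathcal M$ is an embedding or the output of any backbone, and $y\in[K]$. The law of the sample is arbitrary, except that it is *balanced*: $\mathbb P(y=k)=1/K$. It may be an empirical distribution. The network computes

$$
Z_l=\mathcal N\big(Z_{l-1}+\alpha V_l\,\psi(u_l,Z_{l-1},x)\big)\quad(1\le l\le L),\qquad h=Z_L\mathbf e_1, \tag{1}
$$

and outputs the logits $Wh$. Here $V_l\in\mathbb R^{d\times m}$ are the outer weights, and the inner weights $u_l$ lie in a compact set $\mathcal U$. The hidden map $\psi$ takes values in $\mathbb R^{m\times q}$ and is $C^4$ near $\mathcal U\times\mathcal M\times\mathcal X$.

For $q=1$ and $\psi_j=\sigma(a_j^\top Z+b_j)$, this is a post-norm ResNet. If $\psi$ stacks MLP activations and attention outputs, it is a Transformer with parallel blocks and class token $h$. When $\psi$ depends on $x$ we speak of *input injection*, as in [19].

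Let $\rho$ be a probability measure on $\mathcal U$, which plays the role of the initialization law.

**Definition 2.1 (Universality).** The blocks are *universal in $h$* if the $C^1$-closure of the span of the entries of $\psi(u,\cdot)\mathbf e_1$, $u\in\operatorname{supp}\rho$, contains all polynomials in $h=Z\mathbf e_1$. Universality in $(h,x)$ is defined in the same way.

One neuron $\sigma(a^\top h+b)$ suffices if $\sigma$ is analytic and not a polynomial (GELU, SiLU, tanh) and the support of $(a,b)$ has an interior point. Indeed, a functional annihilating these neurons annihilates all neurons by analyticity, and differentiating at $a=0$ shows that it annihilates all polynomials. The activation $\max(t,0)^5$ with $(a,b)$ uniform on a sphere also qualifies, since non-polynomial $C^1$ ridge functions are $C^1$-dense on compact sets [20, Theorem 4.1].

**Definition 2.2 (Mixing).** Let $w_j(U)$ be the 1-Wasserstein distance between $\rho$ and the empirical law of the last $j$ entries of $U=(u_l)$. We call $U$ *$\delta$-mixed* if $\alpha^2j\,w_j(U)\le\delta$ for all $j\le1/(\delta\alpha^2)$.

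If $U^0$ has i.i.d. entries with law $\rho$, the law of large numbers gives $\sup_{j\ge j_0}w_j(U^0)\to0$ in probability as $j_0\to\infty$. Moreover,

$$
w_j(U)\le w_j(U^0)+\|U-U^0\|/\sqrt j. \tag{2}
$$

So for fixed $\delta$, with probability tending to one as $\alpha\to0$, *every* $U$ within the diverging distance $\delta^{3/2}/(2\alpha)$ of $U^0$ is $\delta$-mixed.

### 2.2 Problem Formulation

Let $\ell(z,k)=\log\sum_j e^{z_j-z_k}$ and $\mathcal L=\mathbb E\,\ell(Wh,y)$. We study

$$
f(W,V)=\mathcal L+\frac\lambda2\big(\|W\|^2+\|V\|^2\big). \tag{3}
$$

There is no penalty on the features. The inner weights and the backbone may also be trained, with their own regularizers. A critical point of the full objective is then critical for $f$, and a direction of negative curvature for $f$ is one for the full objective.

The function

$$
\varphi(r)=\log\big(1+(K-1)e^{-Kr/(K-1)}\big)+\tfrac12\lambda Kr^2
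$$

is strictly convex with $\varphi'(0)=-1$, so it has a unique minimizer $r^\star>0$. A Simplex ETF is a family of unit vectors $\mu_1,\dots,\mu_K$ with pairwise inner products $-1/(K-1)$. We measure collapse by

$$
\mathcal{NC}_1=\mathbb E\|h-\mathbb E[h\mid y]\|^2,\qquad
\mathcal E=\min_{\text{ETF}}\Big\{\mathbb E\|h-\mu_y\|^2+\sum_k\|w^k-r^\star\mu_k\|^2\Big\}.
$$

Thus $\mathcal E=0$ gives all of (i)–(iv). The *margin* of a sample is $\min_{j\ne y}(w^y-w^j)^\top h$, and $\mathrm{err}_\gamma$ is the probability that it is below $\gamma$.

## 3 Main Theoretical Results

In the first two theorems we fix the block design $(d,q,\psi,\mathcal U,\mathcal X,\rho)$, the number $K$, and $\lambda,B,\gamma>0$. Call a network *$\delta$-critical* if

$$
\alpha\le\delta,\qquad \alpha^2L\ge1/\delta,\qquad U\text{ is }\delta\text{-mixed},\qquad f\le B,\qquad\|\nabla f\|\le\delta. \tag{4}
$$

The first two conditions hold at large depth when $\alpha\asymp L^{-\beta}$ with $0<\beta<1/2$. This includes the DeepNorm scaling $\alpha=(2L)^{-1/4}$ of [18].

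### 3.1 Benign Landscape in the Terminal Phase

**Theorem 3.1 (Collapse or Strict Saddle).** *Let $d\ge K-1$ and let the blocks be universal in $h$. There is $\kappa>0$, and for every $\epsilon>0$ there is $\delta>0$, such that the following holds for every balanced distribution. Any $\delta$-critical network with $\mathrm{err}_\gamma\le\delta$ has $\mathcal{NC}_1\le\epsilon$, and*

$$
\mathcal E\le\epsilon\qquad\text{or}\qquad\lambda_{\min}(\nabla^2f)\le-\kappa .
$$

The idea is that the last blocks can cheaply move the features along any smooth vector field, provided these blocks are jointly close to the identity. The danger is a critical point that spends much of its weight budget in exactly those blocks. A conservation law rules this out, because it forces the budget to be spread evenly over depth. The proof is in Appendix B.

**Remark.**

- **No overparameterization.** The constants do not depend on the number of samples, which may exceed the number of parameters by any factor. Applied to a population, the theorem describes collapse on unseen data.
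- **The margin hypothesis.** For $\gamma<Kr^\star/(K-1)$, small $\mathcal E$ forces small $\mathrm{err}_\gamma$. So at second-order critical points, collapse is equivalent to having a margin. On $N$ samples, $f\le N^{-1}\log(1+e^{-\gamma})$ implies $\mathrm{err}_\gamma=0$.
- **The other hypotheses.** An ETF needs $d\ge K-1$. Some spread of the inner weights is also needed: if $\psi(u_l,\cdot)=0$ for all $l$, the network is the identity for every $V$.

### 3.2 Benign Global Landscape under Input Injection

**Theorem 3.2 (No Uncollapsed Local Minima).** *Let $d\ge K+1$ and let the blocks be universal in $(h,x)$. For every $\epsilon>0$ there is $\delta>0$ such that the following holds for every balanced distribution whose class-conditional input supports are at mutual distance at least $\gamma$. Any $\delta$-critical network satisfies*

$$
\mathcal E\le\epsilon\qquad\text{or}\qquad\lambda_{\min}(\nabla^2f)\le-\delta .
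$$

**Remark.** Suppose $U$ is frozen at $U^0$ or penalized by $\frac\lambda2\|U-U^0\|^2$. Then, with high probability, mixing holds on a whole sublevel set, and Theorem 3.2 classifies every critical point in it. For analytic $\psi$, a fixed backbone and a finite training set, small-step gradient descent from a random point of that set converges [21] and almost surely avoids strict saddles [22]. It therefore reaches $\mathcal E\le\epsilon$.

### 3.3 Gradient Flow with Ordinary Weight Decay

We now take a plain ResNet, with $q=1$ and no input injection, and allow unscaled branches, $\alpha=1$. All weights follow gradient flow on

$$
F(W,V,U)=\mathcal L+\frac\lambda2\big(\|W\|^2+\|V\|^2+\|U\|^2\big). \tag{5}
$$

Assume that $\rho$ is supported on the unit sphere, that $\psi$ is $C^4$ for $u\neq0$ and universal in $h$, and that

$$
\psi(cu,\cdot)=c^s\psi(u,\cdot)\quad\text{for all }c>0,\text{ with a fixed }s\ge0 .
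$$

One example is a single neuron $\max(t,0)^5$ per block. Another is two or more GELU neurons whose weight vector $u$ is normalized before use, for which $s=0$. In both examples $\rho$ is uniform.

**Theorem 3.3 (End-to-End Collapse).** *Let the initial states be distinct unit vectors $z_1,\dots,z_N$ with arbitrary balanced labels. Let $W'\in\mathbb R^{K\times d}$ have rank $K$ and satisfy $W'z_i=0$ for all $i$. Initialize $W=RW'$ and $V=0$, and draw the $u_l$ independently from $\rho$.*

*For every sufficiently large $R$ and every $0<\lambda\le\lambda_0(R)$, there is a function $\varepsilon(t)$, tending to $0$ as $t\to\infty$, with the following property. For each $t>0$ there are $C_t,c_t>0$ such that, for all $\alpha\in(0,1]$, gradient flow on (5) satisfies*

$$
\mathcal E(t)\le\varepsilon(t)+C_t\,(\alpha^2L)^{-c_t}
$$

*with probability tending to one as $\alpha^2L\to\infty$. The thresholds, $\varepsilon$, $C_t$ and $c_t$ may depend on the data and on $W'$, but not on $\alpha$ or $L$.*

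The proof, in Appendix C, shows that the features follow their optimal positions for the current classifier. The classifier then obeys a reduced flow that preserves rank and cannot converge to a saddle.

**Remark.** To obtain $W'$, pad the inputs with $K$ zeros and place a Gaussian matrix on the new coordinates. The width is then the input dimension plus $K$. Only the initial fitting phase is lazy: the limiting ETF lies in the row space of $W'$, so the features turn through a right angle during training.

## 4 Conclusion

In a deep normalized residual network, the free-feature landscape can be derived rather than assumed, and near-identity layers are the mechanism that produces collapse. Three limitations remain.

**Rates.** Theorems 3.1 and 3.2 use compactness and give no explicit $\delta$. The explicit estimate behind them, Lemma B.1, is only logarithmic in $\delta$.

**Architectures.** We use smooth activations and post-normalization. ReLU and pre-norm networks are not covered.

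**Long training.** Theorem 3.3 uses a high-gain initial classifier and takes the depth large for a given time. At fixed depth and over very long times, the inner weights may shrink or cluster, and we do not describe that regime.

# Appendices

**Notations and Organization.** For a unit vector $h$ and a label $y$, put

$$
g=\operatorname{softmax}(Wh)-\mathbf e_y,\qquad \nu=-g^\top Wh,\qquad p=(I-hh^\top)W^\top g .
$$

Then $W^\top g=p-\nu h$, $\mathbf 1^\top g=0$ and $g\neq0$. We write $\xi^\perp=(I-hh^\top)\xi$. All $C^k$ norms are taken on $\mathcal M$, uniformly in $x$. Appendix A collects tools, Appendix B proves the landscape theorems, and Appendix C treats the dynamics.

## A Basics

Since $\nu=\sum_{j\ne y}g_j(w^y-w^j)^\top h$, a positive margin gives $\nu>0$. If $p=0$ and $\nu>0$ at $h$, convexity gives, for every unit vector $h'$,

$$
\ell(Wh',y)\ge\ell(Wh,y)-\nu h^\top(h'-h)=\ell(Wh,y)+\tfrac\nu2\|h'-h\|^2. \tag{6}
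$$

So each class has at most one such $h$.

Call $(W,h_1,\dots,h_K)$ a *regular critical point* if, with $h=h_y$, we have $p=0$, $\nu>0$ and $\mathbb E[gh^\top]+\lambda W=0$. Define $\Sigma=\mathbb E[gg^\top/\nu]$. For any law of features, define the free-feature Hessian

$$
Q(\Delta,\xi)=\mathbb E\Big[\nabla^2\ell\,[\Delta h+W\xi^\perp]^2+2g^\top\Delta\xi^\perp+\nu\|\xi^\perp\|^2\Big]+\lambda\|\Delta\|^2,
$$

where $\nabla^2\ell[z]^2=z^\top\nabla^2\ell(Wh,y)z$. The next lemma adapts arguments of [2, 4, 5].

**Lemma A.1.** *Let $d\ge K-1$. A regular critical point either has $\mathcal E=0$, or has $\operatorname{rank}W\le K-2$ and $\lambda_{\max}(\Sigma)>\lambda$. In the second case, $Q(\Delta,\xi)=\lambda-\lambda_{\max}(\Sigma)$ for some $\Delta$ of norm one and some $\xi$ depending only on $y$.*

**Proof.** Consider $J=\mathcal L+\frac\lambda2\|W\|^2$ over all $W$ and all balanced laws of unit features. Let $\bar w$ be the mean row of $W$. By Jensen's inequality,

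$$
\ell(Wh,y)\ge\log\Big(1+(K-1)\exp\big(-\tfrac K{K-1}(w^y-\bar w)^\top h\big)\Big).
$$

The right side is convex and decreasing in $(w^y-\bar w)^\top h$, whose mean is at most $r=\|W\|/\sqrt K$. Hence $J\ge\varphi(r)\ge\varphi(r^\star)$. Equality requires $\bar w=0$, $\|w^k\|=r^\star$, $h=w^y/r^\star$, and equal off-target logits. So the minimizers of $J$ are exactly the configurations with $\mathcal E=0$.

At a regular critical point, $h=-W^\top g/\nu$. Therefore $\Sigma W=\lambda W$, $\mathbf 1^\top W=0$ and $\mathbb E\nu=\lambda\|W\|^2$. For any competitor $(\hat W,\hat h)$, convexity and the AM–GM inequality give

$$
\ell(\hat W\hat h,y)\ge\ell(Wh_y,y)+\nu+g^\top\hat W\hat h\ge\ell(Wh_y,y)+\frac\nu2-\frac{\|\hat W^\top g\|^2}{2\nu}.
$$

If $\Sigma\preceq\lambda I$, taking expectations shows that the point minimizes $J$, so $\mathcal E=0$. This applies when $\operatorname{rank}W=K-1$, because then $\Sigma=\lambda I$ on $\mathbf 1^\perp$ and $\Sigma\mathbf 1=0$.

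Otherwise $\lambda_{\max}(\Sigma)>\lambda$ and $\operatorname{rank}W\le K-2<d$. Take a unit vector $a\in\ker W$, which is orthogonal to every $h_k$, and a unit top eigenvector $b$ of $\Sigma$. Then $\Delta=ba^\top$ and $\xi=-(b^\top g/\nu)a$ give the stated value. ∎

**Expansion of a block.** Put $\Theta(A,u,Z)=\mathcal N(Z+A\psi(u,Z,x))-\mathcal N(Z)$. It is $C^4$ for small $A$ and $Z$ near $\mathcal M$, and it vanishes at $A=0$. On $\mathcal M$, block $l$ is the map $\Phi_l=\mathrm{id}+\Theta(\alpha V_l,u_l,\cdot)$. Let $X_{A,u}(Z)$ be the projection of $A\psi(u,Z,x)$ onto the tangent space of $\mathcal M$ at $Z$. Taylor's theorem gives, in $C^2$,

$$
\Theta(A,u,\cdot)=X_{A,u}+O(\|A\|^2),\qquad \partial_A\Theta(A,u,\cdot)[A']=X_{A',u}+O(\|A\|\|A'\|). \tag{7}
$$

For a Lipschitz function $A:\mathcal U\to\mathbb R^{d\times m}$, set $\bar X_A=\int X_{A(u),u}\,\rho(du)$. Universality has the following consequence, obtained by replacing point masses in $\operatorname{supp}\rho$ by Lipschitz bumps:

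> **(U)** For continuous $\xi(h)$, the field $\xi^\perp$ is a uniform limit of fields $\bar X_A\mathbf e_1$. If $\xi$ is $C^1$, it is a $C^1$ limit. The same holds for $\xi(h,x)$ under universality in $(h,x)$.

**Lemma A.2 (Steering with the Last Blocks).** *Let $a_l=\alpha\|V_l\|$, and suppose $a=\sum_{l>L-M}a_l$ is below a small constant. Define $D_l=A(u_l)/(\alpha M)$ for $l>L-M$, and $D_l=0$ otherwise. Let dots denote derivatives at $t=0$ along $V+tD$, and regard $Z_L$ as a function of $Z_{L-M}$. Then*

$$
\|D\|\le\frac{\|A\|_\infty}{\alpha\sqrt M},\qquad
\|Z_L-\mathrm{id}\|_{C^1}\le Ca,\qquad
\|\dot Z_L-\bar X_A\|_{C^1}\le C_A(a+w_M),\qquad
\|\ddot Z_L\|_\infty\le C_A .
$$

**Proof.** The first bound is immediate. By (7) and the chain rule, any composition of consecutive blocks among the last $M$ is within $Ca$ of the identity in $C^2$. This gives the second bound. Next,

$$
\dot Z_L=\frac1M\sum_{l>L-M}\mathrm D(\Phi_L\circ\cdots\circ\Phi_{l+1})(Z_l)\;\partial_A\Theta(\alpha V_l,u_l,Z_{l-1})[A(u_l)].
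$$

Each summand is within $C_Aa$ of $X_{A(u_l),u_l}$ in $C^1$. The map $u\mapsto X_{A(u),u}$ is Lipschitz into $C^1$, so the average of these fields is within $C_Aw_M$ of $\bar X_A$.

The same formula bounds every $\dot Z_l$ by $C_A$. Differentiating (1) twice then gives

$$
\|\ddot Z_l\|\le(1+Ca_l)\|\ddot Z_{l-1}\|+C_A(a_l+1/M),
$$

and the last bound follows by iteration. ∎

## B Proofs of Theorems 3.1 and 3.2

### B.1 Main Proof

We first fix $\kappa$. The regular critical points with $\frac\lambda2\|W\|^2\le B$, margins at least $\gamma$ and $\operatorname{rank}W\le K-2$ form a compact set. On it, $\lambda_{\max}(\Sigma)-\lambda$ is continuous, and it is positive by Lemma A.1. Let $2\kappa$ be its minimum, or let $\kappa=1$ if the set is empty.

Suppose one of the theorems fails for some $\epsilon$, and take counterexamples with $\delta\to0$. Along a subsequence, $W$ converges and the law of $(Z_L,x,y)$ converges weakly to a balanced law $\pi$. The quantities $\mathcal E$, $\mathcal{NC}_1$ and, for continuous $\xi$, $Q(\Delta,\xi)$ converge to their values under $\pi$. Since $\nabla_Wf\to0$, the limit satisfies $\mathbb E_\pi[gh^\top]+\lambda W=0$. Write $\omega=h$ for Theorem 3.1 and $\omega=(h,x)$ for Theorem 3.2.

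**Step 1: the label is a continuous function of $\omega$.** In Theorem 3.1, the portmanteau theorem shows that the margin is at least $\gamma$ almost surely under $\pi$. In Theorem 3.2, the separation of the input supports passes to the limit. In both cases the classes occupy disjoint closed sets of values of $\omega$. So there are continuous functions with $\chi_k(\omega)=1_{y=k}$ almost surely.

**Step 2: $p=0$ almost surely.** In the notation of Lemma B.1 below, $\limsup H_L\le C/S$ for every $S$, so $H_L\to0$. Since $G_L(u)=\mathbb E[p\,(\psi(u,Z_L,x)\mathbf e_1)^\top]$, dominated convergence and continuity in $u$ give

$$
\mathbb E_\pi[p\,(\psi(u,\cdot)\mathbf e_1)^\top]=0\qquad\text{for all }u\in\operatorname{supp}\rho.
$$

By universality, $\mathbb E_\pi[p^\top\xi(\omega)]=0$ for every continuous $\xi$. The choice $\xi=\sum_k\chi_k(\omega)p(h,k)$ gives $\mathbb E_\pi\|p\|^2=0$. In particular, $\mathbb E\|p\|\to0$ along the sequence.

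**Step 3: the network Hessian contains $Q$.** Fix $\Delta$, a continuous $\xi(\omega)$, and $\eta\in(0,1)$. By (U), choose $A$ with $\|\bar X_A\mathbf e_1-\xi^\perp\|_\infty\le\eta$. Take $D$ from Lemma A.2 with $M=\lfloor S/\alpha^2\rfloor$, where $S$ is fixed and so large that $\|D\|\le\eta$.

By (8) below and $H_L\to0$, we have $a^2\le S\sum_{l>L-M}\|V_l\|^2\to0$. Mixing gives $w_M\to0$. Hence $\|\dot h-\xi^\perp\|\le\eta+o(1)$ uniformly, and $\ddot h$ is bounded. Since $h^\top\ddot h=-\|\dot h\|^2$,

$$
\nabla^2f[(\Delta,D)]^2=\mathbb E\Big[\nabla^2\ell[\Delta h+W\dot h]^2+2g^\top\Delta\dot h+\nu\|\dot h\|^2+p^\top\ddot h\Big]+\lambda\big(\|\Delta\|^2+\|D\|^2\big).
$$

The term $\mathbb E[p^\top\ddot h]$ tends to zero by Step 2. So the right side equals $Q_\pi(\Delta,\xi)+O(\eta)+o(1)$, where the constant in $O(\eta)$ does not depend on $A$ or $S$.

**Step 4: Theorem 3.1.** The margin gives $\nu>0$ almost surely. By Step 2 and (6), $h$ is a function of $y$ under $\pi$. Thus $\mathcal{NC}_1\to0$, and the limit is a regular critical point.

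By Lemma A.1, either $\mathcal E\to0$, or $Q_\pi(\Delta,\xi)\le-2\kappa$ for some unit $\Delta$ and some $\xi(y)$. In the second case, Step 1 writes $\xi$ as a continuous function of $\omega$. Step 3 with small $\eta$ then gives $\lambda_{\min}(\nabla^2f)\le-\kappa$ eventually. Both cases contradict the choice of the sequence.

**Step 5: Theorem 3.2.** Here $\nabla^2f\succeq-\delta I$ along the sequence. By Step 3, $Q_\pi(\Delta,\xi)\ge0$ for all continuous $\xi(\omega)$. By Step 1 and density in $L^2(\pi)$, the same holds for all bounded measurable $\xi(h,y)$. Since $\mathbf 1^\top W=0$, we have $\dim\ker W\ge2$. We show that $\nu>0$ almost surely.

Where $\nu\ne0$, the feature $h=-W^\top g/\nu$ is orthogonal to $\ker W$. For a unit vector $b\in\ker W$, this gives $Q_\pi(0,1_{\nu<0}\,b)=\mathbb E_\pi[\nu1_{\nu<0}]$. So $\nu\ge0$ almost surely.

Next, choose measurably a unit vector $b(h)\in\ker W\cap h^\perp$, and put $\xi=1_{\nu=0}\,(g^\top\Delta b)\,b$. Then

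$$
Q_\pi(\Delta,-c\xi)=Q_\pi(\Delta,0)-2c\,\mathbb E_\pi\big[1_{\nu=0}(g^\top\Delta b)^2\big]\qquad\text{for all }c>0 .
$$

The last expectation must therefore vanish. Summing over an orthonormal basis of matrices $\Delta$ gives $\mathbb E_\pi[1_{\nu=0}\|g\|^2]=0$, so $\nu>0$ almost surely.

By (6), the limit is a regular critical point. Lemma A.1 and $Q_\pi\ge0$ give $\mathcal E\to0$, a contradiction. ∎

### B.2 Supporting Lemma

Let $P_l$ be the gradient on $\mathcal M$ of a sample's loss with respect to $Z_l$, so that $P_L=p\,\mathbf e_1^\top$. Define

$$
G_l(u)=\mathbb E\big[P_l\,\psi(u,Z_l,x)^\top\big],\qquad H_l=\int\|G_l(u)\|^2\rho(du).
$$

Below, $C_S$ denotes a constant of the form $Ce^{C\sqrt S}$, where $C$ does not depend on the data, $\alpha$, $L$ or $\delta$.

**Lemma B.1 (Equipartition over Depth).** *Consider a $\delta$-critical network with $\delta$ small. Let $1\le S\le1/\delta$ and $M=\lfloor S/\alpha^2\rfloor$. Then $|H_l-H_L|\le C_S\delta$ for $l\ge L-M$, and*

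$$
\lambda^2\sum_{l>L-M}\|V_l\|^2=\alpha^2MH_L+O(C_S\delta). \tag{8}
$$

*In particular, $H_L\le4\lambda B/S+C_S\delta$.*

**Proof.** All sums run over the last $M$ blocks unless indicated otherwise. From $f\le B$ we get

$$
\sum a_l^2\le C\alpha^2,\qquad\sum a_l\le C\sqrt S,\qquad\|P_l\|\le C\prod(1+Ca_j)\le C_S .
$$

*Transport.* For a tangent field $Y$, possibly depending on $x$, put $\Lambda_l(Y)=\mathbb E\langle P_l,Y(Z_l)\rangle$. By the chain rule,

$$
\Lambda_l(Y)-\Lambda_{l-1}(Y)=\mathbb E\big\langle P_l,\;(Y\circ\Phi_l-\mathrm D\Phi_l\,Y)(Z_{l-1})\big\rangle .
$$

With the Lie bracket $[X,Y]=\mathrm DY\,X-\mathrm DX\,Y$, expansion (7) turns this into

$$
\Lambda_l(Y)-\Lambda_{l-1}(Y)=\Lambda_l\big([X_{\alpha V_l,u_l},Y]\big)+O\big(C_Sa_l^2\|Y\|_{C^2}\big). \tag{9}
$$

So, as functionals on $C^2$ fields, $\Lambda_l$ has norm at most $C_S$, and $\Lambda_l-\Lambda_{l-1}$ has norm at most $C_Sa_l$.

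Note that $\langle A,G_l(u)\rangle=\Lambda_l(X_{A,u})$, and define

$$
\beta_l(u)=\Lambda_l\big([X_{G_l(u),u},\bar X_{G_l}]\big).
$$

The key cancellation is

$$
\int\beta_l\,d\rho=\Lambda_l\big([\bar X_{G_l},\bar X_{G_l}]\big)=0. \tag{10}
$$

*Averaging.* Let $\|\cdot\|_{BL}$ be the supremum norm plus the Lipschitz constant in $u$. The map $u\mapsto X_{A,u}$ is Lipschitz into $C^3$. Hence $\|G_l\|_{BL}\le C_S$ and $\|G_l-G_{l-1}\|_{BL}\le C_Sa_l$. The function $\beta_l$ is trilinear in $(\Lambda_l,G_l,G_l)$, so the same two bounds hold for $\phi_l=\beta_l$ and for $\phi_l=\|G_l(\cdot)\|^2$.

Write $\phi_l=\phi_j+\sum_{j<i\le l}(\phi_i-\phi_{i-1})$, exchange the sums, and apply mixing to each tail $u_i,\dots,u_L$. For every $j>L-M$ this gives

$$
\alpha^2\Big|\sum_{l=j}^L\Big(\phi_l(u_l)-\int\phi_l\,d\rho\Big)\Big|\le\delta\,C_S\Big(1+\sum a_l\Big)\le C_S\delta. \tag{11}
$$

*Criticality.* By (7), $\nabla_{V_l}f=\lambda V_l+\alpha G_l(u_l)+O(C_S\alpha a_l)$. Since $\|\nabla f\|\le\delta$ and $\alpha\le\delta$, the residuals $R_l=\lambda V_l+\alpha G_l(u_l)$ satisfy

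$$
\Big(\sum\|R_l\|^2\Big)^{1/2}\le C_S\delta,\qquad\alpha\sum\|R_l\|\le C_S\delta. \tag{12}
$$

*Conservation.* We have $H_l-H_{l-1}=2(\Lambda_l-\Lambda_{l-1})(\bar X_{G_l})+O(C_Sa_l^2)$. Apply (9), and substitute $\alpha V_l=(\alpha R_l-\alpha^2G_l(u_l))/\lambda$ to obtain

$$
H_l-H_{l-1}=-\frac{2\alpha^2}\lambda\beta_l(u_l)+O\big(C_S(\alpha\|R_l\|+a_l^2)\big).
$$

Summing and using (10)–(12) gives $|H_l-H_L|\le C_S\delta$. By (12) and then (11),

$$
\lambda^2\sum\|V_l\|^2=\alpha^2\sum\|G_l(u_l)\|^2+O(C_S\delta)=\alpha^2\sum H_l+O(C_S\delta),
$$

which proves (8). The left side of (8) is at most $2\lambda B$, and $\alpha^2M\ge S/2$. This gives the last claim. ∎

## C Proof of Theorem 3.3

Let $\tau=1/(4N)$, and define

$$
\Psi(W)=\frac1K\sum_k\min_{\|h\|=1}\ell(Wh,k),\qquad
\Omega=\Big\{W:\ \tfrac\lambda2\|W\|^2\le1,\ \max_k\min_{\|h\|=1}\ell(Wh,k)\le\tfrac12\Big\}.
$$

The set $\Omega$ is compact. A loss of at most $\frac12<\log2$ forces a fixed positive margin, and hence $\nu\ge c>0$ when $W\in\Omega$.

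By (6), the minimizer $h_k(W)$ is unique. The Hessian of the loss on the sphere at $h_k(W)$ is at least $\nu I$, so the implicit function theorem makes $h_k$ and $\Psi$ analytic near $\Omega$. In particular, $h_k$ and $\nabla\Psi$ are Lipschitz on $\Omega$. Moreover, $\nabla\Psi(W)=-\Sigma(W)W$, with $\Sigma$ evaluated at $h=h_y(W)$.

### C.1 Main Proof

Take $R\ge1$ so large that $\Psi(RW')\le\tau/2$. Step 2 imposes one further lower bound on $R$, which does not depend on $\lambda$. Take $\lambda\le1$ with $\lambda(\|RW'\|+1)^2\le\tau$. Fix a time $T>0$, on which constants may depend, and set

$$
L_{\rm e}=\alpha^2L,\qquad n=\|\nabla_V\mathcal L\|,\qquad v=(\|V\|^2+1/L_{\rm e})^{1/2},\qquad J=\mathcal L+\tfrac\lambda2\|W\|^2 .
$$

Primes denote time derivatives, except in the fixed matrix $W'$. Note that $v'\le n$.

We work on the event that $\sup_{j\ge\log L_{\rm e}}w_j(U^0)$ is below a sufficiently small constant. Its probability tends to one. Let $[0,t_1]\subseteq[0,T]$ be the maximal interval on which $v\le1/\log L_{\rm e}$, and let $L_{\rm e}$ be large.

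**Step 1: the inner weights stay spread.** By homogeneity, $\langle u_l,\nabla_{u_l}\mathcal L\rangle=s\langle V_l,\nabla_{V_l}\mathcal L\rangle$. Hence $\tilde u_l=e^{\lambda t}u_l$ satisfies

$$
\|\tilde u_l\|^2=1+se^{2\lambda t}\|V_l\|^2 .
$$

So $\tilde u_l$ stays in $\mathcal U=\{1\le\|u\|\le2\}$ on $[0,t_1]$. The network is (1) with inner weights $\tilde U$ and scale $\alpha_t=\alpha e^{-s\lambda t}$, and the flow remains in the region where it is smooth. Also,

$$
\mathcal L'=\Big\langle\nabla_W\mathcal L,\frac{dW}{dt}\Big\rangle-n^2-\|\nabla_U\mathcal L\|^2-(1+s)\lambda\langle V,\nabla_V\mathcal L\rangle, \tag{13}
$$

and therefore

$$
J'\le-\tfrac12n^2-\|\nabla_U\mathcal L\|^2+Cv^2. \tag{14}
$$

It follows that $\int_0^{t_1}(n^2+\|\nabla_U\mathcal L\|^2)\le C$. Since $\tilde U'=-e^{\lambda t}\nabla_U\mathcal L$, we get $\|\tilde U-U^0\|\le C$. By (2), $w_j(\tilde U)$ is as small as we need for all $j\ge\log L_{\rm e}$.

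**Step 2: entering the terminal phase.** Choose $\xi_k$ in the row space of $W'$ with $W'\xi_k=\mathbf e_k$. These vectors are orthogonal to all the $z_i$. Since the $z_i$ are distinct, (U) gives $A$ with $\bar X_A(z_i)$ as close as desired to $\xi_{y_i}$ for all $i$.

Apply Lemma A.2 with $M=L$. It yields $r_0\in(0,1)$, independent of $R$ and $\lambda$, such that $\|W\dot h_i/R-\mathbf e_{y_i}\|_\infty\le\frac14$ whenever

$$
t\le1,\qquad\|V\|\le r_0/\sqrt{L_{\rm e}},\qquad\|W-RW'\|\le r_0. \tag{15}
$$

The derivative along $D$ of each sample loss $\ell_i$ is then at most $-\frac R2(1-e^{-\ell_i})$. If moreover $J>\tau$, then $\mathcal L>\tau/2$, so some $\ell_i$ exceeds $\tau/2$. Since $\|D\|\le e^s\|A\|_\infty/\sqrt{L_{\rm e}}$, we obtain

$$
n\ge c_1R\sqrt{L_{\rm e}},
$$

with $c_1>0$ independent of $R$ and $\lambda$. By (13), $J'\le-n^2/2$ in this regime.

We have $J(0)\le\log K+1$. So, as long as (15) holds and $J>\tau$,

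$$
t\le\frac{2(\log K+1)}{c_1^2R^2L_{\rm e}},\qquad
\|V\|\le\int_0^t n\le\frac{2(\log K+1)}{c_1R\sqrt{L_{\rm e}}},\qquad
\|W-RW'\|\le Ct .
$$

For $R>2(\log K+1)/(c_1r_0)$, none of the bounds in (15) can fail first. Thus $J$ reaches $\tau$ at a time $t_0=O(1/L_{\rm e})$, and $v(t_0)=O(L_{\rm e}^{-1/2})$.

By (14), $J\le2\tau$ on $[t_0,t_1]$. On this interval every sample has loss at most $\frac12$, and $W\in\Omega$.

**Step 3: the features track their optimum.** Let $\Gamma=\mathcal L-\Psi(W)\ge0$. Apply Lemma C.1 below with scale $\alpha_t$ and $M=\lfloor a_*^2/(\alpha v)^2\rfloor$. This is allowed because $\log L_{\rm e}\le M\le L$ and $a\le\alpha\sqrt M\,v\le a_*$. We obtain

$$
\Gamma+\|\nabla_W\mathcal L-\nabla\Psi\|\le Cnv. \tag{16}
$$

Since $dW/dt$ is bounded, (13) and (16) give $\Gamma'\le-n^2+Cnv$. So, for some $C_1\ge1$, the quantity $Y=\Gamma+v^2$ satisfies

$$
Y'\le-n^2+C_1nv,\qquad v^2\le Y\le C_1v(n+v).
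$$

Put $\theta=1/(4C_1)$. If $n\ge2C_1v$, then $Y'/Y\le-\theta n/v$. Otherwise $Y'/Y\le2C_1^2$ and $\theta n/v\le\frac12$. Since $v'\le n$, both cases give

$$
\big(\log(Yv^\theta)\big)'\le2C_1^2+1 .
$$

Hence $v^{2+\theta}\le Yv^\theta\le Cv(t_0)^\theta$, that is, $v\le\bar v:=CL_{\rm e}^{-c}$ for some $c>0$. This is less than $1/\log L_{\rm e}$, so $t_1=T$.

By (16) again,

$$
\Gamma'\le-\tfrac12n^2+C\bar v^2\le-\frac{\Gamma^2}{C\bar v^2}+C\bar v^2 .
$$

Comparison with this Riccati equation gives $\Gamma(T)\le C\bar v^2\big(1+(T-t_0)^{-1}\big)$.

**Step 4: the classifier.** On $[t_0,T]$, the classifier solves $dW/dt=-\nabla\Psi(W)-\lambda W$ up to an error whose integral is at most $C\bar v\int n\le C\bar v$. Let $\bar W$ be the exact solution started at $RW'$. Grönwall's inequality gives

$$
\|W(T)-\bar W(T)\|\le C(\bar v+t_0).
$$

By Lemma C.2, $\bar W(t)$ converges to a matrix $W^\star$ with rows $r^\star\mu_k$, where the $\mu_k=h_k(W^\star)$ form an ETF. By (6), $\mathbb E\|h-h_y(W)\|^2\le C\Gamma$. Since $h_k$ is Lipschitz on $\Omega$,

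$$
\mathcal E(T)\le C_\Omega\|\bar W(T)-W^\star\|^2+C_TL_{\rm e}^{-c_T},
$$

with $C_\Omega$ independent of $T$. The first term is $\varepsilon(T)$. ∎

### C.2 Supporting Lemmas

**Lemma C.1 (Error Bound).** *There are $a_*\in(0,1)$ and $C$, depending only on $\Omega$ and the block design, with the following property. Suppose $W\in\Omega$, every sample has loss at most $\frac12$, and the last $M$ blocks satisfy $a\le a_*$ and $w_M\le a_*$. Then*

$$
\Gamma+\|\nabla_W\mathcal L-\nabla\Psi(W)\|\le\frac{C\,\|\nabla_V\mathcal L\|}{\alpha\sqrt M}.
$$

**Proof.** Write $h_k=h_k(W)$, and put

$$
E_2=\mathbb E\|h-h_y\|^2,\qquad\bar p_k=\mathbb E[1_{y=k}\,p],\qquad E=E_2+\sum_k\|\bar p_k\| .
$$

*The left side is at most $CE$.* Taylor expansion on the sphere at $h_k$ gives $\Gamma\le CE_2$ and $\mathbb E\|p\|^2\le CE_2$. Up to $O(\|h-h_k\|^2)$, the vector $h-h_k$ is tangent at $h_k$, and $p$ is its image under the spherical Hessian. That Hessian is uniformly invertible, so $\|\mathbb E[1_{y=k}(h-h_k)]\|\le CE$. Expanding $gh^\top$ at $h_k$ now gives $\|\nabla_W\mathcal L-\nabla\Psi\|\le CE$.

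*A field that detects $E$.* Let $C_k=\{h:\|h\|=1,\ \ell(Wh,k)\le\frac12\}$. For $h\in C_k$, monotonicity of the gradient of the convex loss gives

$$
p^\top(h-h_k)\ge\tfrac12\big(\nu(h)+\nu(h_k)\big)\|h-h_k\|^2\ge c\|h-h_k\|^2 .
$$

The sets $C_k$ are separated uniformly over $\Omega$. So there is a field $\xi$, of uniformly bounded $C^2$ norm, equal to $h-h_k+\bar p_k/\|\bar p_k\|$ on $C_k$. The last term is omitted when $\bar p_k=0$. This field satisfies $\mathbb E[p^\top\xi]\ge cE$.

*Realizing the field.* Fix $\eta>0$. The fields $\xi$ form a precompact family in $C^1$. By (U), finitely many functions $A$ therefore approximate all of them to accuracy $\eta$. Take $D$ from Lemma A.2 for the relevant $A$, and let $z=Z_{L-M}$.

If $a_*$ is small enough, the error $\zeta=\dot h-\xi^\perp(h)$ has $C^1$ norm at most $2\eta$ as a function of $z$, and $z\mapsto h$ has a 2-Lipschitz inverse. Thus any two samples satisfy $\|\zeta_i-\zeta_j\|\le C\eta\|h_i-h_j\|$. With $\bar\zeta_k$ the class means of $\zeta$, this gives $\mathbb E\|\zeta-\bar\zeta_y\|^2\le C\eta^2E_2$. Therefore

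$$
|\mathbb E[p^\top\zeta]|\le\sum_k\|\bar p_k\|\|\bar\zeta_k\|+\big(\mathbb E\|p\|^2\big)^{1/2}\big(\mathbb E\|\zeta-\bar\zeta_y\|^2\big)^{1/2}\le C\eta E,
$$

with $C$ independent of $\eta$. For $\eta$ small,

$$
\tfrac c2E\le\mathbb E[p^\top\dot h]=\langle\nabla_V\mathcal L,D\rangle\le\frac{C\|\nabla_V\mathcal L\|}{\alpha\sqrt M}.\qquad∎
$$

**Lemma C.2 (The Reduced Flow).** *The solution of $d\bar W/dt=(\Sigma(\bar W)-\lambda I)\bar W$ with $\bar W(0)=RW'$ stays in $\Omega$ and converges to a regular critical point with $\mathcal E=0$.*

**Proof.** This is the gradient flow of $\Psi+\frac\lambda2\|\cdot\|^2$, whose initial value is at most $\tau\le1/(4K)$. So it stays in $\Omega$. By Łojasiewicz's theorem, a bounded gradient trajectory of an analytic function converges to a critical point (see [21]). Here the limit is a regular critical point.

The matrix $\bar W(0)$ has rank $K$. Hence every solution of the linear system

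$$
z'=\big(\Sigma(\bar W(t))-\lambda I\big)z
$$

has the form $\bar W(t)b$, and is bounded.

Suppose the limit $\Sigma_\infty-\lambda I$ has a positive eigenvalue. Let $\mu$ be the smallest one, and let $\Pi$ project onto the span of the eigenvectors with positive eigenvalues. Put $\phi=\|\Pi z\|^2-\|(I-\Pi)z\|^2$. For large $t$ we have $\|\Sigma-\Sigma_\infty\|\le\mu/4$, and then, whenever $\phi>0$,

$$
\phi'\ge2\mu\|\Pi z\|^2-\tfrac\mu2\|z\|^2\ge\mu\phi .
$$

A solution with $\phi>0$ at such a time is unbounded, a contradiction. So $\Sigma_\infty\preceq\lambda I$, and Lemma A.1 gives $\mathcal E=0$. ∎
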